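# MINIMAX INFERENCE ON A SINGLE COEFFICIENT OF THE OPTIMAL LINEAR TREATMENT REGIME IN GROWING DIMENSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how accurately one coefficient of the best linear individualized treatment regime can be estimated from $n$ labeled subjects and any number of unlabeled subjects when the regime has $p$ coefficients. We assume a known propensity score, a bounded outcome score, sub-Gaussian covariates and a value function that decreases quadratically from its maximum. One covariate has a bounded conditional density, and the product of this density and the treatment effect is Hölder smooth of known order $s$ in that covariate. For $s>1$ and $p\asymp n^a$ with $0\le a<1$, the minimax rate is, up to constants,
$$n^{-s/(2s+1)}+(p/n)^{s^2/(2s+1)}(\log n)^{-s/2}.$$
Thus the fixed-dimensional rate survives exactly when $a\le 1-1/s$. The lower bound holds even if the covariate distribution is known and the linear regime is correctly specified. The upper bound needs neither property, and is attained by a bias correction indexed by trees. With a nondegenerate variance and $p=o(n^{1-1/s})$, this correction also gives asymptotically exact Wald intervals. In the cube root case $s=1$, the rate is $(p/n)^{1/3}$ up to logarithmic factors, so one coefficient is essentially as hard to estimate as the whole vector.

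*Key words and phrases:* Optimal treatment regime, Growing dimension, Maximum score, Minimax rate, Semi-supervised inference.

## 1. Introduction

An individualized treatment regime (ITR) assigns treatment according to a patient's covariates. It is judged by the mean outcome that it produces, called its value (Qian and Murphy, 2011). Linear regimes are attractive because their coefficients show which characteristics should guide treatment, and applications report these coefficients one at a time with confidence intervals. The direct-search approach maximizes an estimated value over linear regimes (Zhang et al., 2012; Kitagawa and Tetenov, 2018), and is a weighted form of the maximum score method of Manski (1975). In fixed dimension it converges at the cube root rate (Kim and Pollard, 1990). Under smoothness of order $s$, kernel smoothing gives the rate $n^{-s/(2s+1)}$, which is optimal (Horowitz, 1992, 1993). Fixed-dimensional intervals for regime coefficients were developed by Wu and Wang (2021), and by Cheng and Yang (2024) using the bootstrap of Cattaneo et al. (2020).

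Electronic health records supply many covariates, and also many subjects whose outcomes are unavailable. Li, Peng and Zhou (2025) proposed semi-supervised (SS) direct-search estimators that use such subjects through single-index kernel smoothing, with resampling intervals for each coefficient. Peng et al. (2026) studied an SS concordance criterion. The theory of Li, Peng and Zhou is for fixed $p$, and they name growing dimension and smoothing as directions for further work. In growing dimension, optimal rates are known for the whole coefficient vector. Mukherjee et al. (2021) obtained $(p/n)^{1/3}$, up to logarithms, for maximum score under the usual margin condition. Feng et al. (2022) obtained the analogue of $(p/n)^{s/(2s+1)}$ for smooth sparse threshold models. For a single coefficient, Feng et al. (2024) gave sufficient conditions for a decorrelated score test. These results leave open whether the cost of the other coefficients can be removed, and how large that cost must be.

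This paper answers both questions in a model-free smoothness class. Let $\delta=(p/n)^{s/(2s+1)}$. For $s>1$ and $p\asymp n^a$ with $a<1$, we show that the other coefficients add a term of exact order $(\delta/\sqrt{\log n})^s$ to the fixed-dimensional rate. To our knowledge, neither the lower nor the upper bound was known. The explanation is that the unresolved part of the coefficient vector acts like Gaussian measurement error of size $\delta$ in the index. It hides features of the treatment effect on scales below $\delta/\sqrt{\log n}$, and these features can move the decision boundary. In this class, unlabeled data do not change the rate.

Several earlier ideas enter the proofs. Oscillating alternatives are classical in deconvolution (Carroll and Hall, 1988), and Sawaya et al. (2024) treated the error in an estimated index as measurement error when estimating a link function. Our estimator combines the tree inversion formula (Bass et al., 1982), higher-order corrections truncated across resolutions (Robins et al., 2008), and unbiased estimation of polynomials of logarithmic degree (Lepski et al., 1999). The threshold $p=n^{1-1/s}$ also occurs for root-$n$ estimation of the least favorable $s$-smooth functional of a Gaussian mean (Koltchinskii and Zhilova, 2021). Here it arises for one specific functional that is not root-$n$ estimable.

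Section 2 describes the data and the estimator. Section 3 states the lower and upper bounds, and Section 4 treats variance estimation. Section 5 discusses what remains open. All proofs are in the Supplementary Material that follows it.

## 2. Methodology

### 2.1 Notations and data representation

Let $Y$ be the outcome, $A\in\{0,1\}$ the treatment, and $X=(T,Z)$ the covariates. Here $T$ is a continuous scalar, and $Z\in\mathbb R^p$ may contain an intercept and discrete variables. The labeled data $\mathcal L$ are $n$ iid copies of $(Y,X,A)$. The unlabeled data $\mathcal U$ are $N$ further independent copies of $(X,A)$, where $0\le N\le\infty$.

The propensity score $\pi(X)$ is known. For a fixed working baseline $\nu$, we use the same score as Li, Peng and Zhou (2025),
$$W=\frac{\{Y-\nu(X)\}\{A-\pi(X)\}}{\pi(X)\{1-\pi(X)\}}.$$
Under consistency, ignorability and positivity, $D(X)=E(W\mid X)$ is the conditional average treatment effect. We fix the scale of a linear regime by giving $T$ coefficient one, and write
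$$d_b(X)=I(T\ge b'Z),\qquad \Delta(b)=E\{Wd_b(X)\}.$$
Up to an additive constant, $\Delta(b)$ is the value of $d_b$.

Let $f(u\mid z)$ be the conditional density of $T$, and put $g(u,z)=D(u,z)f(u\mid z)$. Derivatives and convolutions of $g$ act on $u$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_r$ for the $L^r$ norm. With $k=\lceil s\rceil-1$, the $C^s$ norm is the sum of the supremum norms of the derivatives of orders $0,\dots,k$ and the $(s-k)$-Hölder seminorm of the $k$th derivative. Fix $s\ge1$ and $L\ge1$.

- **C1.** $\|e'Z\|_r\le L\sqrt r$ for every unit vector $e$ and every $r\ge1$.
- **C2.** $|W|\le L$, $f\le L$, and $\|g(\cdot,z)\|_{C^s}\le L$ for every $z$.
- **C3.** There is a $\beta_0$ with $\|\beta_0\|\le1$ such that $\Delta(\beta_0)-\Delta(b)\ge\|b-\beta_0\|^2/L$ whenever $\|b\|\le2$.

No smoothness in $z$ is required, and the sign of $D$ need not follow a linear rule.

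Let $\mathcal P$ be the class of laws satisfying C1–C3 with $\pi=1/2$ and $\nu=0$. Fix $\alpha\in(0,1/2)$, and let $\beta_{01}$ be the first coordinate of $\beta_0$. The minimax radius is
$$R_{n,N,p}=\inf\Big\{r:\ \text{some }\hat\theta(\mathcal L,\mathcal U)\text{ satisfies }\sup_{P\in\mathcal P}P(|\hat\theta-\beta_{01}|>r)\le\alpha\Big\}.$$
The conditions are invariant under rotations of $Z$, so every unit contrast $\ell'\beta_0$ has the same radius. Our upper bounds use only the labeled pairs $(X,W)$, and hold for any known $\pi$ and $\nu$.

### 2.2 Smoothed pilot estimation

Suppose that $s>1$, and put $\kappa=\min(s-1,1)$. Let $K$ be a real even kernel whose Fourier transform is smooth, equals one near zero, and vanishes outside $[-1,1]$. Write $K_h(u)=K(u/h)/h$. With $\mathbb P_S$ denoting the average over a set $S$ of labeled subjects, define
$$\hat\Psi_h(b)=\mathbb P_S\{WZK_h(b'Z-T)\},\qquad \hat H_h(b)=\mathbb P_S\{WZZ'K_h^{(1)}(b'Z-T)\}.$$
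Their expectations are denoted by $\Psi_h(b)$ and $H_h(b)$.

For a working dimension $q\ge p$, specified below, set
$$h_0=(q/n)^{1/(2s+1)},\qquad \delta=h_0^s=\{q/(nh_0)\}^{1/2}.$$
Divide the first $\lfloor n/2\rfloor$ labeled subjects into $\lceil2s/\kappa\rceil+2$ folds of nearly equal size.

1. On the first fold, maximize $\mathbb P_S\{Wd_b(X)\}$ over $\|b\|\le2$.
2. Apply $\lceil2s/\kappa\rceil$ updates $b\leftarrow b-\hat H_{h_0}(b)^{-1}\hat\Psi_{h_0}(b)$, each on a new fold. Call the result $\tilde\beta$.
3. On the last fold, compute $\Omega=\hat H_{h_0}(\tilde\beta)^{-1}$.

The inverse of a singular matrix is taken to be zero. The pilot has error $O_P(\delta)$. A single coefficient calls for a bandwidth smaller than $h_0$, at which the empirical Hessian may be too noisy to invert. We therefore expand the root of the population equation and estimate the terms of that expansion.

### 2.3 Bias-corrected estimation

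Choose an integer $J$, and put $h_j=2^{-j}h_0$ and $h=h_J$. Decompose $K_h=\sum_{j=0}^JK_{[j]}$, where $K_{[0]}=K_{h_0}$ and $K_{[j]}=K_{h_j}-K_{h_{j-1}}$ for $j\ge1$. For $k\ge0$, define the $k$-linear map
$$\hat F_{j,k}[x_1,\dots,x_k]=I\{(j,k)=(0,1)\}\,x_1-\frac{\Omega}{k!}\,\mathbb P_S\Big\{WZK_{[j]}^{(k)}(\tilde\beta'Z-T)\prod_{l=1}^kx_l'Z\Big\}.$$
Let $F_{j,k}$ be its expectation with $\tilde\beta$ and $\Omega$ held fixed. Taylor expansion gives
$$x-\Omega\Psi_h(\tilde\beta+x)=\sum_{j=0}^J\sum_{k\ge0}F_{j,k}[x,\dots,x].\tag{2.1}$$
A root of $\Psi_h$ corresponds to a fixed point of this map. Repeated substitution expresses the fixed point as a sum over trees.

A *tree* $\tau$ is a finite rooted tree with ordered children, in which each node $v$ carries a level $j_v\in\{0,\dots,J\}$. Let $k_v$ be the number of children of $v$, and $|\tau|$ the number of nodes. The cost of $\tau$ is
$$c(\tau)=\sum_v(1+j_v).$$

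To evaluate $\tau$, form $|\tau|$ disjoint blocks of size $\lfloor n_2/|\tau|\rfloor$ from the remaining $n_2=\lceil n/2\rceil$ labeled subjects, and give one block to each node. Working from the leaves upward, node $v$ applies $\hat F_{j_v,k_v}$, computed on its block, to the outputs of its children. Let $x_\tau$ be the output of the root. For an integer $M\ge J+1$, the proposed estimator is
$$\hat\beta=\tilde\beta+\sum_{c(\tau)\le M}x_\tau.\tag{2.2}$$

**Remark 1.** The one-node trees sum to the familiar correction $-\Omega\hat\Psi_h(\tilde\beta)$. The cost constraint prevents several very noisy factors from appearing in one product. There are at most $\sum_m4^m\binom Mm\le5^M$ trees in (2.2), and we always take $M=O(\log n)$. The correction therefore needs only polynomially many operations once the pilot is available.

## 3. Asymptotic Properties

We begin with the lower bound.

**Theorem 1.** *Let $s\ge1$ and $L\ge L_0(s)$, a sufficiently large constant. There is a $c>0$, depending only on $s$ and $\alpha$, such that for all large $n$, all $1\le p\le n$ and all $0\le N\le\infty$,*
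$$R_{n,N,p}\ge c\Big\{n^{-s/(2s+1)}+(p/n)^{s^2/(2s+1)}(\log n)^{-s/2}\Big\}.$$
*The same bound holds for the maximal expected length of any interval that covers $\beta_{01}$ with probability at least $1-\alpha$ throughout $\mathcal P$.*

*Both statements remain true in the submodel where $D(X)$ has the sign of $T-\beta_0'Z$ and the covariates have the following known law: $Z_1$ is an intercept or a symmetric sign, and $T,Z_2,\dots,Z_p$ are independent standard normal variables, independent of $Z_1$.*

The next theorem gives the upper bounds.

**Theorem 2.** *The following statements hold for all large $n$, uniformly over laws satisfying C1–C3 and over unit vectors $\ell$.*

*(a) Let $s>1$, $\varepsilon>0$, $p\le n^{1-\varepsilon}$ and $q=\max(p,n^{1-1/s})$. There are choices of $J$ and $M$, depending only on $n,p,s,L,\alpha,\varepsilon$ and $K$, such that with probability at least $1-\alpha$,*
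$$|\ell'(\hat\beta-\beta_0)|\le C\,(q/n)^{s^2/(2s+1)}\big\{1+\log(q/n^{1-1/s})\big\}^{-s/2}.$$

*(b) Let $s=1$ and $p\le n$. With probability at least $1-\alpha$, the direct-search estimator over $\|b\|\le2$ is within $C(p\log n/n)^{1/3}$ of $\beta_0$.*

*The constants $C$ do not depend on $n$ or $p$.*

Part (b) is a standard bound of the type in Mukherjee et al. (2021), included for comparison. Combining Theorem 1 with part (a) gives the main result.

**Corollary 1.** *Let $s>1$, $L\ge L_0(s)$ and $p\asymp n^a$ with $0\le a<1$. Uniformly in $0\le N\le\infty$,*
$$R_{n,N,p}\asymp\begin{cases}n^{-s/(2s+1)},&a\le1-1/s,\\[2pt] (p/n)^{s^2/(2s+1)}(\log n)^{-s/2},&a>1-1/s.\end{cases}$$

For example, when $s=2$ the rate is $n^{-2/5}$ for $a\le1/2$, and $(p/n)^{4/5}/\log n$ for $a>1/2$. The usual bound on the remainder of a one-step correction is the product of the errors in the pilot and the Hessian, which is $h_0^{2s-1}$ when $q=p$. That bound gives the fixed-dimensional rate only for $p\lesssim n^{(s-1)/(2s-1)}$, or $p\lesssim n^{1/3}$ when $s=2$.

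When $s=1$, the two theorems give
$$c\,(p/n)^{1/3}(\log n)^{-1/2}\le R_{n,N,p}\le C\,(p/n)^{1/3}(\log n)^{1/3}.$$
With only a bounded first derivative, no debiasing method can uniformly improve on the error of the whole vector by more than a logarithmic factor. This remains true with unlimited unlabeled data.

## 4. Variance Estimation

Below the threshold in Corollary 1, the one-node trees determine the limit distribution. We need a nondegeneracy condition.

- **C4.** There is a function $\omega\ge0$ such that $E(W^2\mid T=u,Z=z)f(u\mid z)\ge\omega(z)$ whenever $|u-\beta_0'z|\le1/L$, and $E\{\omega(Z)ZZ'\}\succeq I_p/L$.

Suppose that $s>1$ and $p=o(n^{1-1/s})$. The procedure is as follows.

1. Take $q=\max\{p,n^{(1-1/s)/2}\}$, so that $\delta=o(n^{-1/(2s+1)})$.
2. Choose $J$ such that $\delta/h\to0$ and $nh^{2s+1}\to0$. Compute $\hat\beta$ with $M=J+1$.
3. Let $n_2\hat\sigma^2$ be the sample variance of $\zeta_i=\ell'\Omega Z_iW_iK_h(\tilde\beta'Z_i-T_i)$ over the second half of $\mathcal L$.

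**Theorem 3.** *Let $s>1$ and $p=o(n^{1-1/s})$. Uniformly over laws satisfying C1–C4 and over unit vectors $\ell$, the statistic $\ell'(\hat\beta-\beta_0)/\hat\sigma$ converges in distribution to $N(0,1)$, and $\hat\sigma=O_P\{(nh)^{-1/2}\}$.*

Hence $\ell'\hat\beta\pm z_{1-\alpha/2}\hat\sigma$ has asymptotic coverage $1-\alpha$. Its length exceeds the minimax rate by a factor that can be made to diverge arbitrarily slowly.

## 5. Conclusion

Under C1–C3 with $s>1$ and $p\asymp n^a$, $a<1$, we have found the minimax rate for one coefficient of the best linear ITR, including its logarithmic factor. The other coefficients do not affect the rate up to $p=n^{1-1/s}$. At larger exponents they impose a deconvolution problem, which knowledge of the covariate distribution does not remove.

Several questions remain open. Our bounds can differ by logarithmic factors when $s=1$, or when $p/n^{1-1/s}$ diverges subpolynomially. The tuning uses the constants of the class, and we have studied neither adaptation nor finite-sample performance. Estimated propensity scores are not covered. Finally, C2 imposes smoothness on the product $Df$, so our conclusion about unlabeled data does not address classes in which $D$ is smoother than $f$.

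## Supplementary Material

Throughout, $C$ and $c$ denote positive constants that may change from line to line. They do not depend on $n$, $p$, the law, the contrast or the tree.

### S1. Proof of Theorem 1

**Step 1: construction.** Take the covariate law in the theorem, and write $Z=(Z_1,G)$, so that $|Z_1|=1$ and $G\sim N(0,I_{p-1})$. Given a function $D$ with $|D|\le1/2$, let $W\in\{-1,1\}$ have conditional mean $D(X)$. Let $A$ be Bernoulli$(1/2)$, independent of $(X,W)$, and set $Y=(2A-1)W/2$. The score is then $W$, and the treatment effect is $D$. The treatments and $\mathcal U$ are independent of the labeled pairs $(X,W)$ and have fixed laws, so we discard them. Let $P_D$ be the law of $(X,W)$.

Fix a smooth nondecreasing $\Lambda$ with $\Lambda(u)=u$ on $[-1,1]$ and $\Lambda(u)=\pm2$ for $\pm u\ge3$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$, vanishes outside $[-4,4]$, and satisfies $|\chi^{(1)}|\le1/2$. For $h_0\le1$ and $c_1\le1/2$ to be chosen, put
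$$\rho=c_1h_0^s,\qquad\lambda=3\sqrt{\log n},\qquad\theta=(\rho/\lambda)^s/8.$$
Then $\theta\le\rho\le h_0$. Define
$$\mu(u,y)=u-y\,\chi\{(u-y)/w_y\},\qquad w_y=\max(h_0,|y|,|y|^{1/s}),$$
$$\psi(u)=e^{-u^2/(2\rho^2)}\cos(\lambda u/\rho)=E\,e^{\mathrm i\xi u/\rho},\qquad\xi\sim\tfrac12N(\lambda,1)+\tfrac12N(-\lambda,1).$$
For $\gamma\in\mathbb R^{p-1}$ with $\|\gamma\|=\rho$, consider the following effects and coefficient vectors:
$$\begin{aligned}
5D_*&=\Lambda(T),&\beta_0&=0,\\
5D_\dagger&=\Lambda\{\mu(T,\rho Z_1)\},&\beta_0&=(\rho,0),\\
5D_{0,\gamma}&=\Lambda\{\mu(T,\gamma'G)\},&\beta_0&=(0,\gamma),\\
5D_{1,\gamma}&=5D_{0,\gamma}-\theta Z_1\psi(T-\theta Z_1-\gamma'G),&\beta_0&=(\theta,\gamma).
\end{aligned}$$
In each case $|D|\le1/2$ and $\|\beta_0\|\le1$.

**Step 2: the conditions hold.** Condition C1 holds with constant 2. Since $|y|\le w_y^r$ for $1\le r\le s$, the derivatives of $\mu(\cdot,y)$ of orders $1,\dots,\lceil s\rceil-1$ and its Hölder seminorm of order $s$ are bounded uniformly in $y$. The Fourier representation gives $\|\psi^{(k)}\|_\infty\le C_k(\lambda/\rho)^k$. By interpolation, $\theta\|\psi\|_{C^s}\le C$. Multiplication by the normal density preserves these bounds, which proves C2.

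Next, $\partial_u\mu\ge1/2$, $\theta\|\psi^{(1)}\|_\infty\le1/4$, and $\mu(u,y)=u-y$ for $|u-y|\le h_0$. Each function $5D$ therefore vanishes at $T=\beta_0'Z$. It has slope at least $1/4$ on the interval where the argument of $\Lambda$ lies in $[-1,1]$. Outside this interval it has the sign of that argument and absolute value at least $7/8$. Consequently,
$$D(X)\,\mathrm{sign}(T-\beta_0'Z)\ge\min(|T-\beta_0'Z|,1)/20.\tag{S1}$$

Let $\|b\|\le2$ and $x=b-\beta_0$. We have $E(x'Z)^2=\|x\|^2$ and $E(x'Z)^4\le3\|x\|^4$. The event $\mathcal B=\{|b'Z|\le8,\ |\beta_0'Z|\le8\}$ fails with probability at most $5/64$. Cauchy–Schwarz gives $E\{(x'Z)^2I(\mathcal B)\}\ge\|x\|^2/2$. Integrating (S1) between the two thresholds yields
$$\Delta(\beta_0)-\Delta(b)\ge cE\{(x'Z)^2I(\mathcal B)\}\ge c\|x\|^2/2.$$
Thus C3 holds for $L\ge L_0(s)$.

**Step 3: the first term.** The density of $T$ is bounded, so $E\{\mu(T,y)-T\}^2\le Cy^2w_y$ and $\sup_yE\psi^2(T-y)\le C\rho$. Since $\rho^{1/s}\le h_0$, each of the effects above has chi-squared divergence
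$$\chi^2(P_D,P_{D_*})=E\frac{(D-D_*)^2}{1-D_*^2}\le C\rho^2h_0=Cc_1^2h_0^{2s+1}.\tag{S2}$$

We use the following standard observation. Suppose that two mixtures of sampling laws have $\beta_{01}=0$ and $\beta_{01}=r$, and are within $(1-2\alpha)/2$ in total variation (TV). An interval with uniform coverage $1-\alpha$ then contains both values with probability at least $(1-2\alpha)/2$ under the first mixture. Its maximal expected length is at least $cr$. Applying this to intervals of fixed length gives $R_{n,N,p}\ge cr$.

Take $h_0=n^{-1/(2s+1)}$ and $c_1$ small. By (S2), the observation applies to $P_{D_*}^n$ and $P_{D_\dagger}^n$, and gives the bound $cn^{-s/(2s+1)}$. If $p<(\log n)^{3/2}$, this dominates the second term of the theorem, and we are done.

**Step 4: the nuisance direction cannot be located.** Now let $p\ge(\log n)^{3/2}$ and $h_0=(p/n)^{1/(2s+1)}$. Draw $\gamma$ uniformly from the sphere of radius $\rho$. Given $\gamma$, draw the first $k$ observations from $P_{D_{1,\gamma}}$ and the others from $P_{D_{0,\gamma}}$, independently. Let $Q_k$ be the resulting mixture.

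Let $O$ consist of all observations except the $k$th. The pair $(\gamma,O)$ has the same law in the constructions of $Q_{k-1}$ and $Q_k$. Draw $\tilde\gamma$ from the posterior given $O$, conditionally independently of $\gamma$, and put $\varrho=\gamma'\tilde\gamma/\rho^2$.

Consider a reference experiment in which $O\sim P_{D_*}^{n-1}$ independently of $\gamma$, and $\tilde\gamma$ is generated from $O$ by the same kernel. There $\gamma$ and $\tilde\gamma$ are independent. The spherical cap bound (Ball, 1997, Lemma 2.2) then bounds the probability of $|\varrho|>1/2$ by $2e^{-(p-1)/8}$. By (S2), the likelihood ratio of the actual experiment to the reference experiment has second moment at most $e^{Cc_1^2p}$. For small $c_1$, Cauchy–Schwarz gives
$$P(|\varrho|>1/2)\le\{2e^{-(p-1)/8+Cc_1^2p}\}^{1/2}\le2e^{-p/40}\tag{S3}$$
in the actual experiment.

**Step 5: the oscillation cannot be detected.** Write $\psi_\gamma(X)=\psi(T-\theta Z_1-\gamma'G)$, and let $\tilde\xi$ be an independent copy of $\xi$. If $|\varrho|\le1/2$, the Fourier representation and integration over $G$ give
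$$|E_X\{\psi_\gamma(X)\psi_{\tilde\gamma}(X)\}|\le Ee^{-(\xi^2+\tilde\xi^2+2\varrho\xi\tilde\xi)/2}\le\big(Ee^{-\xi^2/4}\big)^2\le e^{-\lambda^2/3}=n^{-3}.$$
For other values of $\varrho$, the left side is at most one.

The laws $Q_{k-1}$ and $Q_k$ differ only in the conditional mean of $W_k$ given $(O,X_k)$, and $X_k$ is independent of $(\gamma,O)$. Therefore
$$\mathrm{TV}(Q_{k-1},Q_k)=\frac{\theta}{10}E\big|E\{\psi_\gamma(X_k)\mid O,X_k\}\big|\le\big[E\{\psi_\gamma(X_k)\psi_{\tilde\gamma}(X_k)\}\big]^{1/2}.$$
The inequality uses Cauchy–Schwarz and the fact that $\gamma$ and $\tilde\gamma$ are conditionally iid given $O$. Summing over $k$ and using (S3),
$$\mathrm{TV}(Q_0,Q_n)\le n\big(n^{-3}+2e^{-p/40}\big)^{1/2}\to0.$$
We have $\beta_{01}=0$ under $Q_0$ and $\beta_{01}=\theta$ under $Q_n$. Since $\theta\asymp(p/n)^{s^2/(2s+1)}(\log n)^{-s/2}$, the observation in Step 3 completes the proof. ∎

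### S2. Direct search and the pilot

We use the following form of Chernozhukov et al. (2014, Corollary 5.1). Suppose that a uniformly bounded class has uniform $L^2$ covering numbers at most $(C/\epsilon)^{Cp}$ and second moments at most $\sigma^2$, where $\sigma$ does not exceed the uniform bound. Then
$$E\sup_\phi|(\mathbb P_n-P)\phi|\le C\Big\{\sigma\sqrt{p\log(C/\sigma)/n}+p\log(C/\sigma)/n\Big\}.\tag{S4}$$
This applies to $\phi_b=W(d_b-d_{\beta_0})$, because halfspaces have VC dimension $O(p)$.

**Proof of Theorem 2(b).** Let $r_n=(p\log n/n)^{1/3}$. We may assume that $r_n\le1$. Conditions C1 and C2 give $E\phi_b^2\le C\|b-\beta_0\|$. For $r\ge r_n$, the bound (S4) over $\|b-\beta_0\|\le2r$ is therefore at most $C(rr_n^3)^{1/2}$. By C3 and Markov's inequality, the estimation error lies in $(r,2r]$ with probability at most $C(r_n/r)^{3/2}$. Sum over $r=2^ir_n$ for $i\ge i_0$, with $i_0$ large. ∎

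From now on $s>1$. Define
$$\Psi(b)=-\nabla\Delta(b)=E\{Zg(b'Z,Z)\},\qquad H(b)=\nabla\Psi(b)=E\{ZZ'g^{(1)}(b'Z,Z)\}.$$
Condition C3 gives $\Psi(\beta_0)=0$ and $H(\beta_0)\succeq2I_p/L$. All moments of $K$ of positive order vanish, so $\|K_h*g-g\|_\infty\le Ch^s$. Testing against unit vectors and using C1 and C2, we obtain, for $h\le1$,
$$\begin{gathered}
\|H(b)\|\le C,\qquad\|H(b)-H(\bar b)\|\le C\|b-\bar b\|^\kappa,\\
\|\Psi_h(b)-\Psi(b)\|\le Ch^s,\qquad\|H_h(b)-H(b)\|\le Ch^\kappa.
\end{gathered}\tag{S5}$$

**Lemma S1.** *Suppose that $q\ge p$, $q\to\infty$ and $q/n\to0$. For every $\eta>0$ there is a $C_0$ such that, for large $n$ and with probability at least $1-\eta$,*
$$\|\tilde\beta-\beta_0\|\le C_0\delta,\qquad\|\Omega\|\le C_0,\qquad\|I_p-\Omega H_{h_0}(\tilde\beta)\|\le C_0\delta/h_0.\tag{S6}$$

*Proof.* Fix $b$ and one fold. Then $E\|\hat\Psi_{h_0}(b)-\Psi_{h_0}(b)\|^2\le Cp/(nh_0)\le C\delta^2$. For a unit vector $e$ and an integer $r\ge2$,
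$$E|W(e'Z)^2K_{h_0}^{(1)}(b'Z-T)|^r\le C^rr!\,h_0^{1-2r}.$$
Apply Bernstein's probability inequality on a $1/4$-net of the sphere with at most $9^p$ points. With probability at least $1-2e^{-q}$,
$$\|\hat H_{h_0}(b)-H_{h_0}(b)\|\le C\Big\{\sqrt{q/(nh_0^3)}+q/(nh_0^2)\Big\}\le C\delta/h_0.\tag{S7}$$
These bounds apply conditionally to each iterate, since every step uses a new fold.

By (S4) and C3, the initial estimator has error $O_P\{(q/n)^{1/4}\}=O_P(h_0^{1/2})$. If an iterate $b$ has error of this order, (S5) and (S7) show that $\|\hat H_{h_0}(b)-H(\beta_0)\|=O_P(h_0^{\kappa/2})$. The next iterate then has error at most
$$O_P(h_0^{\kappa/2})\|b-\beta_0\|+O_P(\delta).$$
After $\lceil2s/\kappa\rceil$ steps, the error is $O_P(\delta)$. Applying (S5) and (S7) to the last fold gives the other two assertions. ∎

### S3. Analysis of the tree expansion

Put $t=\delta/h$. In this section we condition on the first half of $\mathcal L$ and assume (S6). Constants may depend on $C_0$.

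**Proposition S1.** *There are $c,C>0$ with the following property. Suppose that $q\ge p$, $q/n\to0$, $J\to\infty$, $J+1\le M\le\min(2J,q)$ and $t^2\le cJ$. For large $n$ and every unit vector $\ell$,*
$$\ell'(\hat\beta-\beta_0)=-\ell'\Omega\{\hat\Psi_h(\tilde\beta)-\Psi_h(\tilde\beta)\}+\mathrm{Rem},$$
*where $\hat\Psi_h$ uses the second half of $\mathcal L$. The first term has variance at most $C/(nh)$, and*
$$\|\mathrm{Rem}\|_2\le Ch^s+Cte^{Ct^2}\big\{2^{M-J}(nh)^{-1/2}+2^{-(M-J)/2}h^s\big\}.$$

*Proof.* **Step 1: bounds for one node.** Define
$$a_{j,0}=1,\qquad a_{j,k}=(\delta/h_j)(1+t)^{k-1}\quad(k\ge1).$$
Then $(\delta/h_j)^k\le a_{j,k}$. Let $g_j=K_{[j]}*g$, so that
$$F_{j,k}[x_1,\dots,x_k]=I\{(j,k)=(0,1)\}x_1-\frac{\Omega}{k!}E\Big\{Zg_j^{(k)}(\tilde\beta'Z,Z)\prod_lx_l'Z\Big\}.$$

A function $\phi$ with Fourier support in $[-1/h_j,1/h_j]$ satisfies Bernstein's derivative inequality $\|\phi^{(k)}\|_r\le h_j^{-k}\|\phi\|_r$ for $r=2,\infty$. Hence $\|K_{[j]}^{(k)}\|_2^2\le Ch_j^{-2k-1}$. For $j\ge1$ we also get $\|g_j^{(k)}\|_\infty\le Ch_j^{s-k}$. For $j=0$ and $k\ge2$, applying the inequality to $g_0^{(1)}$ gives $\|g_0^{(k)}\|_\infty\le Ch_0^{1-k}$. Since $\delta\le h_0$,
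$$\delta^k\|g_j^{(k)}\|_\infty\le C\delta\,2^{-sj}a_{j,k}\qquad\text{for }(j,k)\notin\{(0,0),(0,1)\}.\tag{S8}$$
Hölder's inequality and C1 now give
$$\|F_{j,k}[x_1,\dots,x_k]\|\le\delta\,C^{k+1}2^{-sj}a_{j,k}\frac{k^{k/2}}{k!}\prod_l\frac{\|x_l\|}{\delta},\tag{S9}$$
with $0^0=1$. By (S5) and (S6), this also holds in the two cases excluded from (S8).

**Step 2: propagation of variance.** Fix a tree with $m\le M$ nodes. Every block has at least $n/(4m)$ observations. For a random vector $x$, define
$$\sigma(x)=\|\mathrm{Cov}(x)\|^{1/2},\qquad\mathcal N(x)=\frac{\sqrt m\,\|Ex\|+\sqrt q\,\sigma(x)}{\sqrt m\,\delta}.$$
Let $y=\hat F_{j,k}[x_1,\dots,x_k]$ be the output of a node. Its inputs are independent of each other and of its block. We claim that
$$\mathcal N(y)\le C^{k+1}2^{j/2}a_{j,k}\frac{m^{k/2}}{k!}\prod_l\mathcal N(x_l).\tag{S10}$$
Independence gives $Ey=F_{j,k}[Ex_1,\dots,Ex_k]$. The mean part of the claim follows from (S9) and $k\le m$.

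For the variance, let $Z$ be independent of the inputs, and put $V_l=|Z'Ex_l|+\sigma(x_l)\|Z\|$. Then $E\{(x_l'Z)^2\mid Z\}\le V_l^2$. A $1/2$-net of the sphere with at most $5^p$ points shows that $(E\|Z\|^r)^{1/r}\le10L\sqrt{\max(p,r)}$. Since $k\le m\le q$, it follows that $\|V_l\|_{4k}\le C\sqrt m\,\delta\,\mathcal N(x_l)$. For a unit vector $e$ and any $\mathcal I\subseteq\{1,\dots,k\}$, conditioning on $Z$ and applying Hölder's inequality gives
$$E\Big\{(e'\Omega Z)^2\prod_{l\in\mathcal I}(x_l'Z)^2\Big\}\le C\prod_{l\in\mathcal I}\big\{Cm\delta^2\mathcal N(x_l)^2\big\}.\tag{S11}$$
Write $\Pi=(k!)^{-2}\prod_{l=1}^k\{Cm\,\mathcal N(x_l)^2\}$. Integrating over $T$ and using (S11),
$$E\,\mathrm{Var}(e'y\mid x_1,\dots,x_k)\le\frac{Cm}{nh_j}\Big(\frac{\delta}{h_j}\Big)^{2k}\Pi\le C\,\frac{m\delta^2}{q}\,2^ja_{j,k}^2\Pi.$$

It remains to bound the variance of $e'F_{j,k}[x_1,\dots,x_k]$ for $k\ge1$. This function is linear in each $x_l$, with a gradient $\nabla_l$ that does not involve $x_l$. By the Efron–Stein inequality, its variance is at most $\sum_l\sigma(x_l)^2E\|\nabla_l\|^2$.

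Condition C1 implies $\|E\{Z\phi(Z)\}\|^2\le CE\phi(Z)^2$ for every $\phi$. For $(j,k)\ne(0,1)$, apply this to $\nabla_l$, and then use (S11) with the index $l$ omitted. Since $\sigma(x_l)^2\le m\delta^2\mathcal N(x_l)^2/q$, the variance is at most
$$\frac{Ck}{q}\,\delta^{2k}\|g_j^{(k)}\|_\infty^2\,\Pi\le C\,\frac{m\delta^2}{q}\,a_{j,k}^2\Pi,$$
by (S8). For $(j,k)=(0,1)$, the last bound follows directly from (S6). Adding the two variance terms proves (S10).

**Step 3: bounds for one tree.** For any finite tree, let $\bar x_\tau$ be its output when each $\hat F$ is replaced by $F$. For trees in (2.2), $\bar x_\tau=Ex_\tau$. Let $\iota(\tau)$ count the nodes that are neither the root nor leaves, and define
$$w(\tau)=B^{|\tau|}\prod_v\frac{2^{-j_v/2}a_{j_v,k_v}}{\sqrt{k_v!}}$$
for a large constant $B$. Iterate (S9), using $k^k\le e^kk!$ and $\sum_vk_v=|\tau|-1$. Absorbing constant factors per node into $B$ gives
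$$\|\bar x_\tau\|\le\delta\,2^{-(s-1/2)c(\tau)}w(\tau).\tag{S12}$$

Now suppose that $c(\tau)\le M$, and iterate (S10) with $m=|\tau|$. At the root, use $m^k/k!\le e^m$. At the other non-leaf nodes, use
$$m^k/k!\le12^ke^{m/12}\le12^k2^{J/4},$$
which holds because $m\le2J$. Also, $\prod_v2^{j_v/2}\le2^M\prod_v2^{-j_v/2}$ and $\delta/\sqrt q=(nh_0)^{-1/2}$. For $B$ large enough,
$$\sigma(x_\tau)\le(nh_0)^{-1/2}\,2^M\,2^{J\iota(\tau)/8}w(\tau).\tag{S13}$$

**Step 4: summation over trees.** The one-node trees have total weight at most $4B$. For $y\ge0$, put
$$S(y)=B\sum_{j=0}^J\sum_{k\ge1}\frac{2^{-j/2}a_{j,k}\,y^k}{\sqrt{k!}}.$$
We have $\sum_j2^{-j/2}\delta/h_j\le4t2^{-J/2}$. Cauchy–Schwarz gives $\sum_kz^k/\sqrt{k!}\le\sqrt2e^{z^2}$. Hence
$$S(5B)\le Ct2^{-J/2}e^{Ct^2}.$$
If $t^2\le cJ$ with $c$ small, and $J$ is large, then $2^{J/8}S(5B)\le B$.

Give every non-leaf node an extra factor $2^{J/8}$, and let $\Sigma_d$ be the resulting total weight of trees of height at most $d$. Decomposing at the root gives $\Sigma_{d+1}\le4B+2^{J/8}S(\Sigma_d)$. By induction, $\Sigma_d\le5B$ for every $d$. Letting $d\to\infty$, and then decomposing once more without the extra factor at the root, yields
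$$\sum_\tau w(\tau)\le5B,\qquad\sum_{|\tau|\ge2}2^{J\iota(\tau)/8}w(\tau)\le S(5B)\le Ct2^{-J/2}e^{Ct^2}.\tag{S14}$$

**Step 5: identification of the sum.** By (S12) and (S14), the series $x^*=\sum_\tau\bar x_\tau$ converges absolutely, and $\|x^*\|\le5B\delta$. Grouping the trees by their roots gives
$$x^*=\sum_{j,k}F_{j,k}[x^*,\dots,x^*].$$
Each $g_j$ is entire, and $E(\|Z\|e^{|x'Z|/h})<\infty$ for every $x$. Dominated convergence therefore justifies (2.1), and $\Omega\Psi_h(\tilde\beta+x^*)=0$.

Since $\delta/h_0\to0$, (S6) shows that $\Omega$ is invertible. Thus $\Psi_h(\tilde\beta+x^*)=0$, and $\|\Psi(\tilde\beta+x^*)\|\le Ch^s$. The point $\tilde\beta+x^*$ is within $C\delta$ of $\beta_0$. In this neighborhood, (S5) gives $\|\Psi(b)\|\ge\|b-\beta_0\|/L$. Therefore
$$\|\tilde\beta+x^*-\beta_0\|\le Ch^s.\tag{S15}$$

All one-node trees appear in (2.2), and their centered sum is the first term in the proposition. Its variance is at most $C/(nh)$ by C1 and C2. The remainder is
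$$\mathrm{Rem}=\ell'(\tilde\beta+x^*-\beta_0)-\sum_{c(\tau)>M}\ell'\bar x_\tau+\sum_{|\tau|\ge2,\ c(\tau)\le M}\ell'(x_\tau-\bar x_\tau).$$
Every tree in the first sum has at least two nodes. By (S12) and (S14), that sum has absolute value at most
$$C\delta\,2^{-(s-1/2)M-J/2}\,te^{Ct^2}\le Cte^{Ct^2}2^{-(M-J)/2}h^s.$$
By Minkowski's inequality, (S13) and (S14), the second sum has $L^2$ norm at most $Cte^{Ct^2}2^{M-J}(nh)^{-1/2}$. Together with (S15), these bounds prove the proposition. ∎

### S4. Proof of Theorem 2(a)

Apply Lemma S1 with $\eta=\alpha/2$, and let $C$ be the resulting constant in Proposition S1. Put
$$r=\delta n^{1/(2s+1)}=(q/n^{1-1/s})^{s/(2s+1)}\ge1.$$
For a small constant $c_0$, choose $J$ and $M$ such that
$$\tfrac12c_0\sqrt{1+\log r}<t\le c_0\sqrt{1+\log r},\qquad M=J+1+\lceil3(C+1)t^2\rceil.$$
We have $2^J=th_0^{1-s}$ and $q/n\le n^{-\min(\varepsilon,1/s)}$. Thus $J\asymp\log n$ for large $n$, with constants that do not depend on $c_0$. Since $t^2\le c_0^2(1+\log n)$, the hypotheses of the proposition hold when $c_0$ is small.

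Our choice of $M$ makes $te^{Ct^2}2^{-(M-J)/2}\le1$. On the event (S6), the conditional root mean squared error is therefore at most
$$C_2\{h^s+e^{C_2t^2}(nh)^{-1/2}\}=C_2h^s\{1+e^{C_2t^2}(t/r)^{s+1/2}\},$$
where $C_2$ does not depend on $c_0$. If $(C_2+1)c_0^2\le1$, then $t^{s+1/2}e^{C_2t^2}=O(r)$, so the expression in braces is bounded. Markov's inequality gives an error $O(h^s)$ with probability at least $1-\alpha$. Finally, $h^s=(\delta/t)^s$ has the stated order. ∎

### S5. Proof of Theorem 3

Fix $\eta>0$, and condition on a first half-sample satisfying (S6). The tuning gives $t\to0$, $J\to\infty$, $J=O(\log n)$ and $nh\to\infty$. Proposition S1 applies, and gives $\|\mathrm{Rem}\|_2=o\{(nh)^{-1/2}\}$.

The variables $\zeta_i$ are conditionally iid. By C1 and C2,
$$|E\zeta_i|\le C,\qquad E\zeta_i^2\le C/h,\qquad E\zeta_i^4\le C/h^3.$$
The matrix $\Omega$ is symmetric, so (S5) and (S6) give $\|\Omega\ell\|\ge c$. The event $\mathcal B=\{|(\tilde\beta-\beta_0)'Z|\le1/(2L)\}$ fails with probability $O(\delta^2)$. Since $\omega\le L^3$, conditions C1 and C4 give
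$$E\zeta_i^2\ge\frac1h\,E\{(\ell'\Omega Z)^2\omega(Z)I(\mathcal B)\}\int_{|u|\le1/(2Lh)}K^2(u)\,du\ge\frac ch.$$

The fourth-moment Lyapunov ratio is thus $O\{(nh)^{-1}\}$. This proves the central limit theorem for the leading term. By Chebyshev's inequality, it also gives $n_2\hat\sigma^2/\mathrm{Var}(\zeta_i)\to1$ in probability. All bounds are uniform over the stated class. Slutsky's lemma, followed by $\eta\downarrow0$, completes the proof. ∎
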